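# Jeffreys' prior as a Hausdorff measure on Hilbert cubes: an area formula in infinite dimensions and a sharp decay threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{P_\vartheta\}$ be a family of probability measures indexed by a Hilbert cube $\Theta=\prod_i[-a_i,a_i]\subset\ell^2$. Suppose that the $a_i$ decay at least almost geometrically and that the Fisher information $I(\vartheta)$ is an invertible trace class perturbation of the identity. We show under smoothness conditions that, for explicit gauge functions, the Hausdorff measures w.r.t. the Hellinger and Kullback-Leibler distances both equal $\sqrt{\det I(\vartheta)}\,\lambda(d\vartheta)$. Here $\det$ is the Fredholm determinant and $\lambda$ is the product of the uniform distributions. The decay condition is sharp on the scale $a_i=\exp(-i/\ln^\gamma i)$: in the Gaussian sequence model some gauge gives a positive finite Hausdorff measure if and only if $\gamma<1$. In that model no gauge does so for stretched exponential or polynomial decay.

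Keywords: Hausdorff measure, Jeffreys' prior, area formula, Hilbert cube, Fredholm determinant, nonparametric prior

AMS classification numbers: 28A78, 28C20, 62C10

## 1 Introduction

Let $\{P_\vartheta\mid\vartheta\in\Theta\}$ be a statistical experiment with densities $p_\vartheta$ w.r.t. a σ-finite measure $\mu$. It carries the Hellinger distance $d(\vartheta,\vartheta')=\|\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}}\|_2$ and the Kullback-Leibler distance $\mathcal K(\vartheta,\vartheta')=\int p_\vartheta\ln(p_\vartheta/p_{\vartheta'})\,d\mu$. For regular families with $\Theta\subset\mathbb R^k$, Doster [6], building on Kirchheim's area formula [11], identified the Hausdorff measures of both distances with Jeffreys' prior (cf. [10]), up to constant factors.

A Hausdorff measure needs neither coordinates nor finite dimension, so it might supply a Jeffreys prior for nonparametric families. Call a probability measure a *Hausdorff prior* if it is the Hausdorff measure for some gauge function. We ask whether such priors exist on the cubes $\Theta=\prod_i[-a_i,a_i]\subset\ell^2$, which are standard smoothness classes in nonparametric estimation (cf. [5]).

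For geometric, faster and slightly slower decay of $(a_i)$, and regular families with $I(\vartheta)-\mathrm{Id}$ of trace class, they exist and Jeffreys' formula persists (Theorem 4.1). In the Gaussian sequence model with $a_i=\exp(-i/\ln^\gamma i)$ they exist exactly when $\gamma<1$. They do not exist in that model on cubes of Gevrey or Hölder type (Theorem 4.2). The negative results concern finite measures; we do not decide the σ-finite case.

Earlier work on such sets determines the rough order of the critical gauge. Kloeckner [12, Props. 4.2, 4.3] does this for cubes with geometric and polynomial edges, and Helfter [9] for Hölder balls. These results do not say whether the measure can be positive and finite. Kloeckner [12, Section 1.2] discusses this route to a uniform probability for Wasserstein spaces, and Boardman [1] showed that it fails for the space of compact subsets of $[0,1]$. Priors obtained from packing numbers are studied in [4] and [7].

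The proof in [6] does not carry over. At scale $r$ about $n(r)\to\infty$ coordinates are visible, so a factor $1+\varepsilon$ in the distance changes the gauge by about $(1+\varepsilon)^{n(r)}$. Vitali's covering theorem is also unavailable. In Section 2 we replace it by a random covering in many scales, related to the constructions of Rogers [14] and Rödl [13]. The threshold has the following origin. A set of nearly maximal measure for its diameter must be centred in those coordinates whose edges are comparable to the current resolution. The Borel-Cantelli lemmas then decide whether a typical point is so centred at infinitely many scales.

## 2 Hausdorff measures with respect to a generalized distance on a Hilbert cube

A *gauge* is a nondecreasing map $F:\mathbb R_+\to\mathbb R_+$ with $F(0)=0$. For $f:X\times X\to[0,\infty]$ put $\mathrm{diam}_fE=\sup_{x,x'\in E}f(x,x')$ and, as in [6],

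$$\mathcal H^{F,f}_\delta(A)=\inf\Big\{\sum_lF(\mathrm{diam}_fE_l)\ \Big|\ A\subset\bigcup_lE_l,\ \mathrm{diam}_fE_l\le\delta\Big\},\qquad\mathcal H^{F,f}=\sup_{\delta>0}\mathcal H_\delta^{F,f}.$$

We call the sum the *cost* of the covering. We omit $f$ if it is the distance given by the norm $|\cdot|$ of $\ell^2$.

Throughout, $a_1\ge a_2\ge\dots>0$ is square summable, $\Theta=\prod_i[-a_i,a_i]$, and $\lambda$ is the product of the uniform distributions on the edges. We identify $\mathbb R^n$ with the span of the first $n$ coordinates and write $\omega_n$ for the volume of its unit ball. Put $v_n=\prod_{l\le n}2a_l$. The letters $c,C$ denote positive constants that may change from line to line. Our gauge is

$$V(r):=\lambda\{x\mid |x|\le r/2\},\qquad\text{which satisfies}\quad V(r)\le\omega_n(r/2)^n/v_n\ \text{ for all } n.\tag{1}$$

Through Proposition 2.3 we assume the following conditions on $(a_i)$ and on $f:\Theta\times\Theta\to[0,\infty]$.

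**A1:** There is $\gamma\in[0,1)$ such that $a_k\le Ca_i\exp(-c(k-i)/\ln^\gamma k)$ for all $i<k$.

**R:** There are positive invertible operators $I(x)$, $x\in\Theta$, on $\ell^2$ such that $I(x)-\mathrm{Id}$ is of trace class and continuous in $x$ for the trace norm $\|\cdot\|_1$. Put $|y|_x=\langle I(x)y,y\rangle^{1/2}$. For some $\alpha>0$ and all sufficiently close $x,x'$,

$$\|I(x)-I(x')\|\le C|x-x'|^\alpha,\qquad\big|f(x,x')-|x-x'|_x\big|\le C|x-x'|^{1+\alpha}.$$

Moreover $\inf\{f(x,x')\mid|x-x'|\ge t\}>0$ for every $t>0$.

By [6, Corollary 2.3] the Borel sets are $\mathcal H^{V,f}$-measurable. Since $\Theta$ is compact, the norms $|\cdot|_x$ are uniformly equivalent to $|\cdot|$. The function $J(x):=\sqrt{\det I(x)}$ is positive and continuous (cf. [16, Chapter 3]).

**Lemma 2.1** *If $\theta\in\Theta$ and the closed set $E\subset\Theta$ has $|\cdot|_\theta$-diameter at most $r$, then $\lambda(E)\le\lambda\{x\mid|x|_\theta\le r/2\}$.*

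**Proof:** The compact set $E'=(E-E)/2$ lies in $\Theta\cap\{|x|_\theta\le r/2\}$. By the Brunn-Minkowski inequality its projection to $\mathbb R^n$ has at least the volume of the projection of $E$. Divided by $v_n$, these volumes decrease to $\lambda(E')$ and $\lambda(E)$. ∘

Call a pair $(n,r)$ *admissible* if $w:=r/\sqrt n$ satisfies $a_{n+1}/2\le w\ln n\le a_n$. Every small $r$ belongs to such a pair: take the largest $n$ with $r\le\sqrt n\,a_n/\ln n$. Along admissible pairs with $r\to0$ we have $n\to\infty$ and $r=O(n^{-p})$ for every $p$. For $l\le n$ put $s_l=\frac14\sqrt{a_lw\ln n}\le a_l/4$. Summing the bounds in A1 gives

$$\sum_{l\le n}\frac{w^2}{s_l^2}=O\Big(\frac1{\ln n}\Big),\qquad\sum_{l\le n}\frac{s_l}{a_l}=O(\ln^\gamma n),\qquad\sum_{l>n}a_l^2=O(w^2\ln^3n).\tag{2}$$

Let $Y^0=\prod_{l\le n}[-a_l+s_l,a_l-s_l]$.

**Lemma 2.2** *Let $(n,r)$ be admissible and $r'=r(1+O(n^{-2}))$. As $r\to0$ we have $V(r')=(1+o(1))V(r)$ and, uniformly in $\theta\in\Theta$ and $y\in Y^0$,*

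$$\lambda\{x\mid|x-y|_\theta\le r'/2\}=(1+o(1))\,V(r)/J(\theta).$$

**Proof:** Write $x=(u,z)$, where $u$ consists of the first $n$ coordinates. Completing the square gives

$$|(u,z)|_\theta^2=\langle I_n(u+Bz),u+Bz\rangle+\langle Sz,z\rangle.$$

Here $I_n$ is the compression of $I(\theta)$ to $\mathbb R^n$, $\|B\|\le C$, and $S$ is the Schur complement. The operators $I(\theta)-\mathrm{Id}$ form a compact set in trace norm. Hence $\det I_n\to\det I(\theta)$ and $\|S-\mathrm{Id}\|_1\to0$, uniformly in $\theta$.

Fix $z\in\prod_{l>n}[-a_l,a_l]$, so that $|z|^2=O(w^2\ln^3n)$. The set $\{u\mid|(u,z)|_\theta\le r'/2\}$ is an ellipsoid with centre $-Bz$, and its uniform distribution has covariance at most $Cw^2\mathrm{Id}$. Its volume is

$$\frac{\omega_n}{\sqrt{\det I_n}}\Big(\frac{r'^2}4-\langle Sz,z\rangle\Big)^{n/2}=(1+o(1))\frac{\omega_n(r/2)^n}{J(\theta)}\,e^{-2\langle Sz,z\rangle/w^2}.\tag{3}$$

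For $t\in[0,1]$ put $S_t=\mathrm{Id}+t(S-\mathrm{Id})\ge\frac12\mathrm{Id}$ and $Z_t=\int e^{-2\langle S_tz,z\rangle/w^2}d\lambda$. By the Brascamp-Lieb inequality [2], a probability density $e^{-U}$ on a convex set with $D^2U\ge b\,\mathrm{Id}$ has covariance at most $b^{-1}\mathrm{Id}$. Apply this to finitely many coordinates and pass to the limit. The symmetric law $Z_t^{-1}e^{-2\langle S_tz,z\rangle/w^2}d\lambda$ then has covariance at most $\frac12w^2\mathrm{Id}$. Therefore $|\frac d{dt}\ln Z_t|\le\|S-\mathrm{Id}\|_1$, and $Z_1/Z_0\to1$.

Extend $\lambda$ to $\mathbb R^n\times\prod_{l>n}[-a_l,a_l]$ by using $v_n^{-1}du$ in the first factor. By (3) the set $\{|x|_\theta\le r'/2\}$ has extended measure

$$(1+o(1))\,\omega_n(r/2)^nZ_0\big/\big(v_nJ(\theta)\big).$$

The two covariance bounds show that each $u_l^2$ has mean at most $Cw^2$ on this set. By Chebyshev's inequality and (2), all but a fraction $o(1)$ of it satisfies $|u_l|\le s_l$ for every $l\le n$. That part lies in $\Theta$ after translation by $y$. So the last display also gives the measure in the lemma. The same computation with the identity operator and $y=0$ evaluates $V(r)$ and $V(r')$. ∘

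We now prove the area formula.

**Proposition 2.3** *Under A1 and R we have $\mathcal H^{V,f}(E)=\int_EJ\,d\lambda$ for all Borel sets $E\subset\Theta$.*

**Proof:** Let $U\subset\Theta$ have small $f$-diameter $r>0$, let $(n,r)$ be admissible, and take $\theta\in U$. By R, the set $U$ has norm diameter $O(r)$ and $|\cdot|_\theta$-diameter at most $r(1+O(r^\alpha))\le r(1+n^{-2})$. Lemmata 2.1 and 2.2 give $\int_{\overline U}J\,d\lambda\le(1+o(1))V(r)$. Thus $\mathcal H^{V,f}\ge J\lambda$, and it suffices to prove $\mathcal H^{V,f}(\Theta)\le\int J\,d\lambda$.

Fix a small $\eta>0$, then a large $j_0$, and then let $k\to\infty$. We construct a random covering in stages $j=j_0,\dots,k+2$. At stage $j$ we use the admissible pair given by

$$n=j^2,\qquad w=a_n/\ln n,\qquad r_j=w\sqrt n.$$

By A1, $r_{j+1}/r_j\le Ce^{-cj/\ln j}$. For $y\in\mathbb R^n$ put

$$E_j(y)=\{x\in\Theta\mid|x-y|_x\le r_j/2\},\qquad E_j^+(y)=\{x\in\Theta\mid|x-y|_x\le(1+n^{-2})r_j/2\}.$$

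By R and Lemma 2.2,

$$V(\mathrm{diam}_fE_j^+(y))\le(1+o(1))V(r_j),\qquad\int_{E_j(y)}J\,d\lambda\ge(1-o(1))V(r_j)\ \text{ if } y\in Y^0.\tag{4}$$

At the stages $j\le k+1$ we propose the sets $E_j^+(y)$, where $y$ runs through a Poisson process specified below. These processes are independent. A proposed set is *retained* if it is nonempty and not contained in a set proposed at an earlier stage. The retained sets have the same union as the proposed ones.

Let $\rho_j(x)$ be the expected number of points $y$ of stage $j$ with $x\in E_j(y)$. If $x\in E_i(y)$, then $E_i^+(y)$ contains all points of $\Theta$ within distance $O(r_{i+1})$ of $x$. Consequently, if a set of stage $j$ lies within distance $O(r_j)$ of a point $x\in\Theta$, then

$$\mathbb P(\text{the set is retained})\le\exp\Big(-\sum_{i<j}\rho_i(x)\Big).\tag{5}$$

*Stages $j\le k$.* We use the intensity $\eta\,dy/(\omega_n(r_j/2)^n)$ on

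$$Y_j=\prod_{l\le n-j}[-a_l-s_l,a_l+s_l]\times\prod_{n-j<l\le n}[-a_l+s_l,a_l-s_l].$$

By (3), $\rho_j\le C\eta$. By (4) and (5), the retained sets with $y\in Y^0$ have expected cost at most

$$(1+o(1))\int J\rho_j\,e^{-\sum_{i<j}\rho_i}\,d\lambda.$$

By (1), the others cost at most $2\eta\,\mathrm{vol}(Y_j\setminus Y^0)/v_n$ on average. This is $O(j^{-2})$, since $\sum_{l\le n-j}s_l/a_l=O(j^{-2})$. As $\rho_j\le e^{C\eta}(1-e^{-\rho_j})$, the sum over $j$ telescopes. These stages therefore have total expected cost at most

$$e^{C\eta}\int J\,d\lambda+o(1)\qquad(j_0\to\infty),\tag{6}$$

uniformly in $k$.

Next we show that they leave very little uncovered. Let

$$Q_j=\{x\in\Theta\mid|x_l|\le a_l-2s_l\text{ for }n-j<l\le n,\ \ |x_l|\le w/\ln n\text{ for }l>n\}.$$

Since $w/\ln n=a_n/\ln^2n$, the second restriction is void except for the first $O(\ln^\gamma n\,\ln\ln n)$ indices $l>n$. So $Q_j$ depends only on the coordinates in $(j^2-j,j^2+j]$, and the $Q_j$ are independent under $\lambda$. By (2), and because $\gamma<1$,

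$$\lambda(Q_j)\ge\exp\big(-C\ln^\gamma n\,(\ln\ln n)^2\big)\ge j^{-1/4}.$$

For $x=(u,z)\in Q_j$, condition A1 gives $|z|\le w$. By (3), the $y\in\mathbb R^n$ with $x\in E_j(y)$ form an ellipsoid of volume at least $c\,\omega_n(r_j/2)^n$. On it each $(y_l-u_l)^2$ has mean at most $Cw^2$. By (2), at least half of it satisfies $|y_l-u_l|\le s_l$ for all $l$, and this part lies in $Y_j$. Hence $\rho_j\ge c\eta\,1_{Q_j}$. For large $k$, independence now yields

$$\int\Psi\,d\lambda\le e^{-\sqrt k},\qquad\text{where }\ \Psi:=\exp\Big(-c\eta\sum_{j=j_0}^k1_{Q_j}\Big).\tag{7}$$

*Stage $k+1$.* Here $n=(k+1)^2$ and $r=r_{k+1}$. We replace $\eta$ by $e^{\ln^4n}$ and $Y_j$ by $Y'=\prod_{l\le n}[-a_l-Cr,a_l+Cr]$, which contains every $y$ with $E_{k+1}(y)\ne\emptyset$. By (2) and (3), $\rho_{k+1}\ge n^2$ everywhere on $\Theta$. By A1, $\mathrm{vol}(Y')/v_n\le e^{C\ln^3n}$.

By (5), the set belonging to $y$ is retained with probability at most $\Psi(y^*)$, where $y^*$ is the point of $\Theta$ nearest to $y$. The function $\Psi$ depends only on the first $k^2+k$ coordinates. For $y$ uniform in $Y'$, these coordinates all lie in their edges except with probability $\sum_{l\le k^2+k}Cr/a_l\le e^{-\sqrt k}$. Given that event they are uniformly distributed. By (1), (4) and (7), the expected cost of this stage is at most $4\exp(\ln^4n+C\ln^3n-\sqrt k)$, which tends to $0$.

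*Stage $k+2$.* Cut each of the first $n=(k+2)^2$ edges into equal intervals of length between $w$ and $2w$, and propose all the resulting boxes. They cover $\Theta$ and have $f$-diameter $O(r_{k+2})$. By (1), each costs at most $C^n$ times its $\lambda$-measure. By (5), the expected cost is at most $C^{(k+2)^2}e^{-(k+1)^4}$, which tends to $0$.

The retained sets cover $\Theta$ and have $f$-diameter $O(r_{j_0})$. In view of (6), the proposition follows on letting $k\to\infty$, $j_0\to\infty$ and $\eta\to0$, in this order. ∘

On a homogeneous space the same construction tolerates much larger covering numbers.

**Proposition 2.4** *Let $(X,f)$ be an infinite compact metric space with transitive isometry group and invariant probability $\pi$. Assume that for some $p>0$ and all small $r$, $X$ can be covered by at most $\exp(r^{-p})$ sets of diameter at most $r$. Then $\mathcal H^{W,f}=\pi$ on the Borel sets, where $W(r)=\sup\{\pi(E)\mid E\text{ closed},\ \mathrm{diam}_fE\le r\}$.*

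**Proof:** Clearly $\mathcal H^{W,f}\ge\pi$ and $\exp(-r^{-p})\le W(r)\le1$. Take $t_1$ small and $t_{j+1}=t_j^{p+2}/8$. By the pigeonhole principle there is an interval $[r_j,r_j+4t_{j+1}]\subset[t_j,2t_j]$ on which $\ln W$ increases by at most $t_j$. Choose $E_j$ of diameter at most $r_j$ with $\pi(E_j)\ge e^{-t_j}W(r_j)$, and let $E_j^+$ be its closed $2t_{j+1}$-neighbourhood.

At stage $j$ propose the images of $E_j^+$ under a Poisson process of isometries, with intensity $T_j/\pi(E_j)$ times the Haar probability. Retain sets as before. The expected cost of stage $j$ is at most $e^{2t_j}T_j\exp(-\sum_{i<j}T_i)$. Take $T_j=\eta$ for $j\le k$ and $T_j=\exp(\frac12\sum_{i<j}T_i)$ for $k<j\le k+3$. As $k\to\infty$ these stages cost at most $e^{2t_1+\eta}+o(1)$.

Finally propose a covering by at most $\exp(t_{k+4}^{-p})$ sets of diameter at most $t_{k+4}$. Its expected cost tends to $0$, because $t_{k+4}^{-p}\le\exp(C^k)=o(T_{k+3})$. Hence $\mathcal H^{W,f}(X)\le1$. ∘

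## 3 Cubes without a positive finite Hausdorff measure

In this section the distance is that of $\ell^2$. Let $N_j=\#\{i\mid a_i>2^{-j}\}$ and $m_j=N_{j+1}-N_j$. The $m_j$ indices with $2^{-j-1}<a_i\le2^{-j}$ form the *$j$-th block*. We consider two conditions.

**A2:** $c\ln j\le m_j\le CN_j/j$ for all large $j$.

**A3:** $c\,i^{-\sigma}\le a_i\le C\,i^{-\sigma}$ for some $\sigma>1/2$ and all $i$.

The exhaustion argument in the next lemma is well known (cf. [3]).

**Lemma 3.1** *Suppose $\mathcal H^F(\Theta)=1$. Then $\mathcal H^F=\lambda$ on the Borel subsets of $\Theta$. For each $\varepsilon\in(0,1)$ there are $\delta>0$ and a Borel set $G\subset\Theta$ such that $\mathcal H^F_\delta(\Theta)\ge\frac12$, $\lambda(G)\ge1-\varepsilon$, and*

$$\lambda(E\cap G)\le(1+\varepsilon)F(\mathrm{diam}\,E)\quad\text{for all Borel sets }E\text{ with }\mathrm{diam}\,E\le\delta.\tag{8}$$

**Proof:** Every finite-dimensional marginal of $\mathcal H^F|_\Theta$ is invariant under translations within its box, and hence uniform. So $\mathcal H^F=\lambda$.

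Choose $\delta$ with $\mathcal H_\delta^F(\Theta)\ge1-\varepsilon^2/2$. Take a maximal disjoint family of Borel sets $E\subset\Theta$ with $\mathrm{diam}\,E\le\delta$ and $\lambda(E)>(1+\varepsilon)F(\mathrm{diam}\,E)$. It is countable, and its union $U$ satisfies

$$1-\varepsilon^2/2\le\frac{\lambda(U)}{1+\varepsilon}+1-\lambda(U).$$

Thus $\lambda(U)\le\varepsilon$. By maximality $G=\Theta\setminus U$ satisfies (8). ∘

For a finite set $D\subset\mathbb N$ put $v_D=\prod_{l\in D}2a_l$. Let $g_D$ be the function obtained by averaging $1_{\Theta\setminus G}$ over the coordinates in $D$. If $D_1\subset D_2\subset\dots$, then $(g_{D_k})$ is a reversed martingale, and Doob's $L^2$ inequality gives

$$\int\sup_kg_{D_k}\,d\lambda\le2\sqrt\varepsilon.\tag{9}$$

For a nonempty compact $A\subset\mathbb R^n$ let $\varrho(A)$ be the radius of a ball of the same volume. Let $R(A)$ be the mean over the unit sphere of its support function $h_A$. Urysohn's inequality states that $\varrho(A)\le R(A)$ (cf. [15]). Averaging $h_A(e)+h_{A'}(-e)$ over unit vectors $e$ shows that

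$$R(A)+R(A')\le\max\{|u-u'|\mid u\in A,\ u'\in A'\}.\tag{10}$$

We need a dimension-free gain in Urysohn's inequality for sets with much volume near a bounding hyperplane. We use Knothe's map, as in Gromov's proof of the isoperimetric inequality [8].

**Lemma 3.2** *Let $0<t\le t_0$ and let $n$ be large in terms of $t_0$. Let $A\subset\mathbb R^n\cap\{u_1\le a\}$ be compact with positive volume, and suppose that at least $1/16$ of its volume lies in $\{u_1\ge a-t\varrho(A)/\sqrt n\}$. Then*

$$R(A)^n\ge\big(1+e^{-(t+4)^2/2}\big)\varrho(A)^n.$$

**Proof:** If the convex hull has at least twice the volume of $A$, Urysohn's inequality suffices. Otherwise we pass to the convex hull, which replaces $1/16$ by $1/32$, and rescale so that $\varrho(A)=1$.

Let $T$ be Knothe's map from the open unit ball into $A$. It preserves volume, $T_l$ depends only on $u_1,\dots,u_l$, and the derivatives $\partial_lT_l$ are positive and continuous with product $1$. By the divergence theorem, applied on balls with radii increasing to $1$, the mean of $\mathrm{div}\,T$ is at most $nR(A)$. With $\varphi(s)=s-1-\ln s\ge0$ we have $\mathrm{div}\,T-n=\sum_l\varphi(\partial_lT_l)$. Hence

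$$R(A)^n\ge1+\mathbb E\,\varphi(T_1'(U)),$$

where $U$ is the first coordinate of a uniform point of the ball.

The density of $\sqrt n\,U$ converges locally uniformly to the standard normal density. For large $n$ it is therefore at least $\frac13e^{-(t+3)^2/2}$ on $[2,t+3]$, and $\mathbb P(\sqrt n\,U\ge2)<1/32$. The latter gives $T_1(2/\sqrt n)\ge a-t/\sqrt n$. Since $T_1\le a$, the mean of $T_1'$ on $[2/\sqrt n,(t+3)/\sqrt n]$ is at most $t/(t+1)$. Jensen's inequality and $\varphi(1-s)\ge s^2/2$ for $0\le s<1$ yield

$$\mathbb E\,\varphi(T_1'(U))\ge\frac{e^{-(t+3)^2/2}}{6(t+1)}\ge e^{-(t+4)^2/2}.\qquad\circ$$

**Proposition 3.3** *Under A2 we have $\mathcal H^F(\Theta)\in\{0,\infty\}$ for every gauge $F$.*

**Proof:** Otherwise we may normalize $F$ so that Lemma 3.1 applies. Choose $\kappa\in(0,1)$ with $(2\sqrt\kappa)^{m_j}\le j^{-2}$ for large $j$. By the Borel-Cantelli lemma, $\lambda$-almost every $x$ has the following property for all large $j$:

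$$|x_i|\ge\kappa a_i\ \text{ for at least half of the indices } i \text{ of the } j\text{-th block}.\tag{11}$$

We shall fix $L$ large in terms of $\kappa$, and then $\varepsilon$ small in terms of $\kappa$ and $L$. Let $G$ be given by Lemma 3.1.

From each nonempty block choose an index $\iota_j$, uniformly and independently. For large $k$ put

$$h=\lceil k^{1/3}\rceil,\qquad j(k)=\lfloor k+\log_2(\sqrt{N_k}/L)\rfloor,\qquad D_k=\{1,\dots,N_{k-h}\}\cup\{\iota_j\mid j\le j(k)\}.$$

The sets $D_k$ increase with $k$. By A2, $N_k$ grows at most polynomially and $N_{k+h}-N_{k-h}=O(N_kh/k)$. Hence $k\le j(k)<k+h$ for large $k$, and $|D_k|\sim N_k$.

By (9) there is a Borel set $G'$ of positive measure on which $\mathbb E\sup_kg_{D_k}\le\varepsilon^{1/4}$ and on which (11) holds from a fixed index on. Put $\Delta_0=e^{-(9L+4)^2/2}$. We claim that

$$F(\mathrm{diam}\,E)\ge(1+\Delta_0/40)\,\lambda(E)\tag{12}$$

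for all compact $E\subset G'$ of sufficiently small diameter $r$. By inner regularity this implies $\mathcal H^F(G')>\lambda(G')$, contradicting Lemma 3.1.

To prove (12) we may assume $\lambda(E)>F(r)/2$. Define $k$ by $2^{-k-1}<r\le2^{-k}$, and write $D=D_k$, $n=|D|$ and $i=\iota_{j(k)}$. The two inequalities

$$\lambda(E\cap\{|x_i|\ge\kappa a_i\})\ge\lambda(E)/4,\qquad\int_Eg_D\,d\lambda\le4\varepsilon^{1/4}\lambda(E)\tag{13}$$

hold with probabilities at least $1/3$ and $3/4$ respectively. Fix a choice of the $\iota_j$ for which both hold. Put $w=r/(2\sqrt n)$ and $\Lambda=a_i/w$. The definition of $j(k)$ gives $L/2\le\Lambda\le9L$. We write $E_z\subset\mathbb R^D$ for the section of $E$ at the values $z$ of the other coordinates.

*Step 1: thin sections are negligible.* We cover $\Theta$ by sets of diameter at most $r$. Cut the edges with $l\le N_{k+h}$, $l\notin D$, into intervals of length at most $2^{-h}r$. This gives $\exp O(N_kh^2/k)=e^{o(n)}$ cells. These intervals and the uncut edges $l>N_{k+h}$ together contribute $o(r^2)$ to the squared diameter.

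In the coordinates $D$ we may therefore use balls of radius $(1-o(1))r/2$. By Rogers' theorem [14], $\mathbb R^n$ has a covering by equal balls with density $O(n\ln n)$. Average over its translates and use $\prod_{l\in D}(1+r/(2a_l))=e^{o(n)}$. We find that $e^{o(n)}v_D/(\omega_n(r/2)^n)$ sets suffice to cover $\Theta$. Since $\mathcal H_\delta^F(\Theta)\ge\frac12$,

$$F(r)\ge e^{-o(n)}\,\omega_n(r/2)^n/v_D.$$

Call $E_z$ *thin* if $\varrho(E_z)\le(1-\kappa/2)r/2$. The thin sections carry measure $o(F(r))$, which is at most $\lambda(E)/16$ for small $r$.

*Step 2: enlarging $E$.* Call a section *good* if it is not thin and at least $1/8$ of its volume lies in $\{|x_i|\ge\kappa a_i\}$. By (13) and Step 1, the good sections carry measure at least $\lambda(E)/16$.

Lemma 3.2 applies to each good section, with the coordinate $x_i$ or $-x_i$, with $a=a_i$ and with $t=(1-\kappa/2)\Lambda$. Indeed,

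$$t\varrho(E_z)/\sqrt n\ge(1-\kappa/2)^2a_i\ge(1-\kappa)a_i.$$

Put $\Delta=e^{-(t+4)^2/2}\ge\Delta_0$. Replace each good section by the open ball about $0\in\mathbb R^D$ of $1+\Delta$ times its volume. Replace every other section by the open ball about $0$ of equal volume. The new radii are at most $R(E_z)$. By (10) the resulting set $E'$ has diameter at most $r$, and all radii are at most $r/2=w\sqrt n$. With $\lambda$ extended by $v_D^{-1}du$ on $\mathbb R^D$, the measure of $E'$ is at least $(1+\Delta/16)\lambda(E)$.

*Step 3: moving $E'$ into $G$.* For $l\in D$ put $b_l=(1-\kappa/4)\sqrt{a_ia_l}$. We have $a_l/a_i\ge\max(1,2^{q-1})$ for $l=\iota_{j(k)-q}$, and $a_l/a_i\ge2^h$ for $l\le N_{k-h}$. For large $k$ it follows that

$$\prod_{l\in D}(1-b_l/a_l)\ge1/C_\kappa,$$

where $C_\kappa$ depends only on $\kappa$.

In a centred ball of radius at most $w\sqrt n$, the points with $|u_l|>b$ make up a fraction at most $e^{-b^2/(2w^2)}$. Remove from $E'$ the points with $|u_l|>b_l$ for some $l\in D$. The fraction lost is at most

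$$\sum_{l\in D}e^{-b_l^2/(2w^2)}\le C\,e^{-(1-\kappa/4)^2\Lambda^2/2},$$

with an absolute constant $C$. We fix $L$ so large that this is at most $\Delta/100$ whenever $\Lambda\ge L/2$. The remaining set $E''$ has measure at least $(1+\Delta/20)\lambda(E)$.

Let $\xi$ be uniform in $\prod_{l\in D}[-a_l+b_l,a_l-b_l]$. Then $E''+\xi\subset\Theta$. A given point $(u,z)$ belongs to $E''+\xi$ with probability at most $2C_\kappa\mathrm{vol}(E_z)/v_D$. So by (13),

$$\mathbb E\,\lambda\big((E''+\xi)\setminus G\big)\le2C_\kappa\int_Eg_D\,d\lambda\le8C_\kappa\varepsilon^{1/4}\lambda(E).$$

Now (8) gives $(1+\varepsilon)F(r)\ge(1+\Delta_0/20-8C_\kappa\varepsilon^{1/4})\lambda(E)$. For small $\varepsilon$ this implies (12). ∘

For polynomial decay the error in Step 1 is no longer $e^{o(n)}$, and we argue differently.

**Proposition 3.4** *Under A3 we have $\mathcal H^F(\Theta)\in\{0,\infty\}$ for every gauge $F$.*

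**Proof:** Suppose $\mathcal H^F(\Theta)=1$, and apply Lemma 3.1 with $\varepsilon=10^{-4}$. For small $r$ let $N=N(r)$ be the largest integer with $Na_N^2\ge(60r)^2$, and put $w=a_N$. Then $N\to\infty$ as $r\to0$, and $(60r)^2\le Nw^2\le C_1r^2$. Fix a small $\tau>0$ and put $q=\tau/(8C_1)$. The constants $C$ below do not depend on $\tau$.

Select each positive integer independently with probability $q$, and let $D_N$ be the set of selected integers up to $N$. By (9) the set $G'=\{\mathbb E\sup_Ng_{D_N}\le1/16\}$ has positive measure. We first show that, for small $r$,

$$\lambda(E)\le8e^{-qN(r)/2}F((1+\tau/2)r)\quad\text{for Borel sets }E\subset G'\text{ with }\mathrm{diam}\,E\le r.\tag{14}$$

Fix $x^0\in E$, write $D=D_N$ and $n=|D|$, and let

$$E_D=\Big\{x\in E\ \Big|\ \sum_{l\in D}(x_l-x_l^0)^2\le8qr^2,\ \ g_D(x)\le\tfrac12\Big\}.$$

By Markov's inequality each point of $E$ lies in $E_D$ with probability at least $3/4$. We can therefore fix $D$ with $\lambda(E_D)\ge\lambda(E)/2$ and $qN/2\le n\le2qN$.

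Let $Z$ be the set of values of the coordinates outside $D$ at which the section of $E_D$ has positive volume, and let $\zeta$ be its measure. Every section lies in a ball of radius $w\sqrt n/15$. Since $\omega_nn^{n/2}\le5^n$, we obtain $\lambda(E)\le2(w/3)^n\zeta/v_D$.

Cut each edge $l\in D$ into equal intervals of length between $w$ and $2w$. As $g_D\le\frac12$ on $Z$, one of the resulting cells $Q$ satisfies $\lambda((Q\times Z)\cap G)\ge w^n\zeta/(2v_D)$. Moreover $\mathrm{diam}(Q\times Z)^2\le r^2+4nw^2\le(1+\tau)r^2$. Hence (8) gives (14).

Next define $T:\Theta\to\Theta$ as follows. Multiply every coordinate by $1+\tau$, and if it leaves its edge, reflect it in the nearer endpoint. Under $\lambda$ the coordinates are reflected independently, each with probability $\tau/(1+\tau)$. So there are a number $M_0$ and a Borel set $G''\subset G'$ of positive measure on which at most $2\tau M$ of the first $M$ coordinates are reflected, for every $M\ge M_0$.

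Let $U\subset\Theta$ be closed with small diameter $r>0$. Put $b=1/(2\sigma)$ and $M=\lceil\tau^bN(r)\rceil$. For $x\in G''$, dyadic summation gives

$$\sum_{l>M,\ l\text{ reflected}}a_l^2\le C\tau M^{1-2\sigma}\le C\tau^br^2.$$

The reflections of the coordinates $l>M$ therefore move the point by at most $C\tau^{1+b/2}r$.

Split $G''\cap T^{-1}U$ according to which of the first $M$ coordinates are reflected, and at which endpoints. There are at most $\exp(C\tau M\ln(1/\tau))$ classes. On each class the reflections of the first $M$ coordinates act as a single isometry. For small $\tau$ the diameter of a class is thus at most

$$\frac{1+C\tau^{1+b/2}}{1+\tau}\,r\le\frac r{1+\tau/2}.$$

Apply (14) at this radius. Since $N(\cdot)$ is nonincreasing,

$$\lambda(G''\cap T^{-1}U)\le8\exp\Big(\big(C\tau^{1+b}\ln(1/\tau)-q/2\big)N(r)\Big)F(r).$$

For small fixed $\tau$ the factor in front of $F(r)$ tends to $0$ with $r$. Preimages of single points are null. Summing over fine coverings of $\Theta$ of cost at most $2$ gives $\lambda(G'')=0$, a contradiction. ∘

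## 4 The area formula and the threshold for the Hellinger and Kullback-Leibler distances

Let $\{P_\vartheta\mid\vartheta\in\Theta\}$ be a dominated family indexed by the cube, and put $\Phi(\vartheta)=\sqrt{p_\vartheta}$. We use the following regularity conditions.

**C1:** $\Phi$ is injective and extends to an $L^2(\mu)$-valued map on a neighbourhood of $\Theta$ in $\ell^2$ with $\alpha$-Hölder continuous derivative, for some $\alpha>0$. The Fisher information $I(\vartheta)=4D\Phi(\vartheta)^*D\Phi(\vartheta)$ is invertible, and $I(\vartheta)-\mathrm{Id}$ is of trace class and continuous on $\Theta$ in trace norm.

**C2:** C1 holds, and $\big|2\mathcal K(\vartheta,\vartheta')-|\vartheta-\vartheta'|_\vartheta^2\big|\le C|\vartheta-\vartheta'|^{2+\alpha}$ for all sufficiently close $\vartheta,\vartheta'$.

**Remark:** For positive densities, C2 follows from C1 and the bound $\|p_{\vartheta'}/p_\vartheta-1\|_\infty\le C|\vartheta-\vartheta'|^\alpha$. This is because $t-1-\ln t=2(\sqrt t-1)^2(1+O(|t-1|))$ as $t\to1$.

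**Theorem 4.1** *Let $(a_i)$ satisfy A1, and let $E\subset\Theta$ be a Borel set.*

(a) *Under C1, the gauge $F(t)=V(2t)$ gives $\mathcal H^{F,d}(E)=\int_E\sqrt{\det I(\vartheta)}\,\lambda(d\vartheta)$.*

(b) *Under C2, the gauge $F(t)=V(\sqrt{2t})$ gives $\mathcal H^{F,\mathcal K}(E)=\int_E\sqrt{\det I(\vartheta)}\,\lambda(d\vartheta)$.*

*In both cases the measure is positive and finite, so its normalization is a Hausdorff prior.*

**Proof:** Under C1 the map $I$ is $\alpha$-Hölder continuous. Taylor's formula on the convex set $\Theta$ gives $2d(\vartheta,\vartheta')=|\vartheta-\vartheta'|_\vartheta+O(|\vartheta-\vartheta'|^{1+\alpha})$. The separation property in R follows from the injectivity of $\Phi$ and compactness. Thus $f=2d$ satisfies R.

Under C2 the function $f=\sqrt{2\mathcal K}$ has the same expansion, and it inherits the separation property from $\mathcal K\ge d^2$. In both cases the Hausdorff measure in question is $\mathcal H^{V,f}$, and Proposition 2.3 applies. ∘

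**Example:** Assume A1 and $\sum a_i\le1$. Define densities on $[0,1]$ by

$$\sqrt{p_\vartheta(x)}=\sqrt{1-|\vartheta|^2/4}+\frac1{\sqrt2}\sum_i\vartheta_i\cos(\pi ix).$$

They are bounded away from $0$, and they are analytic if $(a_i)$ decays geometrically. Condition C1 holds with $I(\vartheta)=\mathrm{Id}+\vartheta\otimes\vartheta/(4-|\vartheta|^2)$. Since $\sum_i|\vartheta_i-\vartheta_i'|\le|\vartheta-\vartheta'|^{1/2}\sum_i\sqrt{2a_i}$, the Remark gives C2 with $\alpha=\frac12$. Both distances therefore yield the prior proportional to $(1-|\vartheta|^2/4)^{-1/2}\lambda(d\vartheta)$.

Finally we show that the decay condition is sharp on the scale $\exp(-i/\ln^\gamma i)$, already when the Fisher information is constant.

**Theorem 4.2** *Let $P_\vartheta=\bigotimes_iN(\vartheta_i,1)$ for $\vartheta\in\Theta$, and let $f$ be either $d$ or $\mathcal K$.*

(a) *Under A1, $\lambda$ is a Hausdorff prior w.r.t. $f$, and it is the only one.*

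(b) *Under A2 or A3, $\mathcal H^{F,f}(\Theta)\in\{0,\infty\}$ for every gauge $F$. This includes $a_i=\exp(-i^\beta)$ with $0<\beta<1$ and $a_i=i^{-\sigma}$ with $\sigma>1/2$.*

(c) *Let $\gamma\ge0$ and $a_i=\exp(-i/\ln^\gamma i)$ for large $i$. Then a Hausdorff prior w.r.t. $f$ exists if and only if $\gamma<1$.*

**Proof:** We have $\mathcal K=\frac12|\vartheta-\vartheta'|^2$ and $d^2=2-2e^{-|\vartheta-\vartheta'|^2/8}$. Both distances are continuous, strictly increasing functions of the norm distance. Up to a change of gauge they therefore have the same Hausdorff measures as the norm.

Part (a) follows from Proposition 2.3 with $I=\mathrm{Id}$ and from Lemma 3.1. Part (b) follows from Propositions 3.3 and 3.4; for $a_i=\exp(-i^\beta)$ we have $N_j\asymp j^{1/\beta}$ and $m_j\asymp j^{1/\beta-1}$, so A2 holds.

For (c), the derivative of $x/\ln^\gamma x$ is asymptotic to $\ln^{-\gamma}x$. This gives A1 if $\gamma<1$. If $\gamma\ge1$, it gives $N_j\asymp j\ln^\gamma j$ and $m_j\asymp\ln^\gamma j$, and hence A2. ∘

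**Remark 4.3** Part (b) does not follow from the size of $\Theta$ alone. For every $\sigma>1/2$ the torus $\{\vartheta\mid\vartheta_{2i-1}^2+\vartheta_{2i}^2=i^{-2\sigma}\text{ for all }i\}$ satisfies the hypotheses of Proposition 2.4. So the Gaussian sequence model on this set, with known amplitudes and unknown phases, has a Hausdorff prior although its coefficients decay only polynomially.
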